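# Sharp Cosine Angles and Late-Time Rates for Newton Tree Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for gradient and Newton boosting are stated in terms of the cosine $\Theta$ between the fitted tree and the exact descent direction, but the size of this cosine has remained unknown. Zozoulenko, Falkowski, Cass and Gonon recently obtained rates that depend on the average of $\Theta^2$ along the optimization path. They conjectured that this average is at least $2^J/n$ for depth-$J$ trees on $n$ random points. In this paper, we determine the order of the angle, both in the worst case and along the path. If one feature has no ties, the infimum of $\Theta^2$ over all directions and Hessians lies between $(2^J-2)/n$ and $2^J/n$. For least squares on uniform points in $p$ dimensions and $J\ge4$, the worst case has order $2^J\log\log n/n$ for fixed $p\ge2$, and order $2^J\log\min(p^J,n)/n$ once $p$ exceeds a fixed power of $\log n$. We further prove that boosting with a small learning rate drives noisy labels to this worst case, so that path averaging gains only a constant factor. Finally, we show that the conjectured bound holds for large $n$ when $J\ge4$, $p\ge2$ and the Hessians are well conditioned, and that it fails for stumps by a factor of order $n$.

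## 1 Introduction

Tree boosting libraries such as XGBoost [5] take Newton steps restricted to shallow decision trees. The convergence theory of such methods is conditional. It assumes that each fitted tree is correlated with the exact descent direction, and gives a rate in terms of that correlation [9, 14, 19]. To learn how many trees a dataset requires, one must know how large the correlation is.

Zozoulenko et al. [20] recently showed that a damped Newton scheme, weak-AICN, needs only the *average* squared cosine along its path to be large. They proved that a uniformly random direction has expected squared cosine at least $2^J/n$, and conjectured that the directions produced by boosting do at least as well at late times. The difficulty is that these directions are far from random. A late residual is what remains after the components that trees fit most easily have been removed.

In this paper, we compute the worst-case angle over all residuals, and then show that boosting reaches it up to a constant factor. For least squares on $n$ uniform points in $[0,1]^p$, with $p\le n$ and $2^J\le\sqrt n$, the orders are as follows.

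| Depth and dimension | Worst-case $\Theta^2$, and late-time average of $\Theta^2$ at small learning rates |
|---|---|
| $J=1$, $p$ fixed | $1/n^2$ |
| $J\in\{2,3\}$ | $\log(ep)/n$ |
| $J\ge2$, $p=1$ | $2^J/n$ |
| $J\ge4$, $p\ge2$ fixed | $2^J\log\log n/n$ |
| $J\ge4$ fixed, $p\ge2$ | $\log(p\log n)/n$ |
| $J\ge4$, $p\ge(\log n)^{200}$ | $2^J\log\min(p^J,n)/n$ |

**Contributions:**

- **Angles in Every Hessian Geometry:** One feature without ties guarantees $\Theta^2\ge(2^J-2)/n$ for every loss and iterate. This is optimal up to an additive $2/n$, and it removes the weak learning assumption from weak-AICN.
- **A Sharp Law on Random Designs:** We prove upper and lower bounds for the minimal cosine angle of trees that match in all the regimes above.
- **Late-Time Rates:** We show that a ratio of two norms of the initial residual bounds the path-averaged angle for all time. This gives matching bounds on the convergence rate of tree boosting with noisy labels.
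- **The Late-Time Conjecture:** We prove the averaged conjecture of [20] for $J\ge4$, $p\ge2$ and well-conditioned Hessians, and disprove it for $J=1$.

### 1.1 Related Work

**Boosting:** Lu and Mazumder [14] introduced the minimal cosine angle and proved linear rates in terms of it. Related constants appear in [7, 13], and are estimated for linear models in [15]. To our knowledge, the order of this angle was not known for trees of depth at least two. Alon et al. [1] connected weak learning to discrepancy theory and bounded the edge of $\pm1$-valued stumps. Our bound for stumps is a least-squares relative of theirs.

**Random boxes and discrepancy:** Chen et al. [6] found monochromatic rectangles in coloured random point sets by revealing one coordinate digit by digit. Jin et al. [11] extended the method to boxes containing two points in any fixed dimension. We borrow this exposure scheme. Our boxes must contain a growing number of points, use a growing number of features, and fit together as leaves of one shallow tree. Our upper bounds use the Gaussian measure method of Gluskin [8], in the projection form of Rothvoss [16].

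**Homogeneous gradient flows:** Bungert and Burger [4] showed that Rayleigh quotients decrease along such flows, and that the limiting profiles are nonlinear eigenvectors. This continuous-time picture motivates Section 4. Discrete steps can increase the angle, so we track a different quantity.

## 2 Setup and Tree Cosine Angles

Let $x_1,\dots,x_n\in\mathbb R^p$. A depth-$J$ tree $T$ makes at most $J$ axis-aligned splits along each path from the root. For a box $B$ we write $i\in B$ if $x_i\in B$, and $|B|$ for the number of such $i$. Empty leaves are ignored. We write $\|\cdot\|$ for the Euclidean norm, and $c,C>0$ for universal constants that may change from line to line.

The empirical risk $L(F)=\frac1n\sum_il(F(x_i),y_i)$ has a diagonal Hessian, which we assume is positive definite. As in [20], Newton boosting projects the Newton direction, in the Hessian norm, onto the best depth-$J$ tree. It then takes a step with learning rate $\eta$.

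**Definition 2.1 (Tree cosine [20]).** For $H=\operatorname{diag}(h_i)\succ0$ and $f\neq0$, let
$$
\Theta(f\mid H)^2:=\frac{1}{\sum_ih_if_i^2}\ \max_T\sum_{B\text{ leaf of }T}\frac{\big(\sum_{i\in B}h_if_i\big)^2}{\sum_{i\in B}h_i}.
$$
We write $\Theta(f)$ when $H=I$, and $\Theta_k$ for the value at the $k$-th Newton direction and Hessian. The *minimal cosine angle* [14] is $\theta:=\min_{f\ne0}\Theta(f)$.

Let $\Pi_T$ be the orthogonal projection onto the vectors that are constant on the leaves of $T$. If some feature takes $n$ distinct values, these subspaces span $\mathbb R^n$ and the following are norms.

**Definition 2.2 (Tree norm and atomic norm).** Let
$$
\|u\|_{\mathcal T}:=\max_T\|\Pi_Tu\|,\qquad \|r\|_{\mathcal A}:=\max_{\|u\|_{\mathcal T}\le1}\langle r,u\rangle,\qquad \varphi(r):=\frac{\|r\|}{\|r\|_{\mathcal A}}.
$$

Thus $\Theta(r)=\|r\|_{\mathcal T}/\|r\|$. The inequalities $\|u\|\le\|u\|_{\mathcal T}/\theta$ and $\|r\|^2\le\|r\|_{\mathcal A}\|r\|_{\mathcal T}$, and the identity $\langle\Pi_Tr,u\rangle=\langle\Pi_Tr,\Pi_Tu\rangle$, give
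$$
\theta\le\varphi(r)\le\Theta(r),\qquad\qquad\|\Pi_Tr\|_{\mathcal A}\le\|\Pi_Tr\|.\tag{1}
$$
If $H$ has condition number $\kappa$, writing Definition 2.1 in terms of $Hf$ gives
$$
\Theta(f\mid H)^2\ge\theta^2/\kappa.\tag{2}
$$

For independent uniform $x_i\in[0,1]^p$ and non-adversarial labels, [20, Remark F.3] conjectures that the limiting law of $\Theta_k^2$, if it exists, stochastically dominates $Z_J\sim\operatorname{Beta}(2^{J-1},(n-2^J)/2)$. The path-averaged form proposed there, which is the one relevant to convergence rates, is
$$
\liminf_{K\to\infty}\ \mathbb E\big[\overline{\Theta_K^2}\big]\ge\frac{2^J}{n},\qquad\text{where}\quad\overline{\Theta_K^2}:=\frac1K\sum_{k<K}\Theta_k^2.\tag{3}
$$

## 3 Worst-Case Angles of Decision Trees

We first show that the value $2^J/n$, derived in [20] for random directions, is essentially the worst case over all directions and Hessians. All proofs are deferred to the appendices.

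**Theorem 3.1 (Angle in every Hessian geometry).** *Suppose that some feature takes $n$ distinct values and $4\le2^J\le n$. Then*
$$
\frac{2^J-2}{n}\ \le\ \inf_H\ \min_{f\neq0}\ \Theta(f\mid H)^2\ \le\ \frac{2^J}{n},
$$
*where $H$ ranges over positive definite diagonal matrices.*

The upper bound uses a badly conditioned Hessian, under which each leaf can fit only one point. With a well-conditioned Hessian, a leaf can fit a cluster of residuals of the same sign. Our main theorem determines how large these clusters are when the residuals are arranged to avoid them. Put
$$
d:=\min(J,p),\qquad Q:=p\log n,\qquad
\Lambda:=\begin{cases}\log(ep)&\text{if }p=1\text{ or }J\le3,\\ \min(d\log Q,\ \log n)&\text{otherwise.}\end{cases}
$$
Terms $o(1)$ refer to $n\to\infty$ and are uniform in $p$ and $J$.

**Theorem 3.2 (Minimal cosine angle on random designs).** *Let $x_1,\dots,x_n$ be independent and uniform on $[0,1]^p$, with $p\le n$ and $4\le2^J\le\sqrt n$. With probability at least $1-e^{-5\Lambda}-o(1)$,*
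$$
c\,\frac{2^J\min(\Lambda,Q^{1/200})}{n}\ \le\ \theta^2\ \le\ C\,\frac{2^J\Lambda}{n}.
$$
*The lower bound alone holds with probability $1-o(1)$.*

The bounds match when $\Lambda\le Q^{1/200}$. For large $n$ this holds if $J$ is bounded, if $p$ is bounded, or if $p\ge(\log n)^{200}$. In the last case $\theta^2$ grows with depth like $J2^J$ until $p^J$ reaches $n$, and like $2^J$ afterwards.

By (1), the upper bound follows from a bound on $\varphi(y)$ for any one vector $y$. We prove such a bound for typical noisy labels.

**Assumption 3.3 (Noisy labels).** The labels are $y=F^\circ+\sigma\xi$. Here $\sigma>0$, the noise $\xi$ is standard Gaussian and independent of the design, and the signal $F^\circ$ is any function of the design with $\|F^\circ\|\le\rho\sigma\sqrt n$. Constants $c_\rho,C_\rho$ depend only on $\rho$.

**Proposition 3.4 (Atomic norm of noisy labels).** *Under Assumption 3.3 and for large $n$, each bound on $\varphi(y)$ below holds with probability at least $1-Ce^{-cn}$ over the noise.*

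1. *In the setting of Theorem 3.2, outside a set of designs of probability $e^{-5\Lambda}$, we have $\varphi(y)^2\le C_\rho2^J\Lambda/n$.*
2. *If $J=1$, no feature has ties, and $p\log(ep)\le cn$, then*
$$\frac1{4n^2}\le\theta^2\le\varphi(y)^2\le C_\rho\,\frac{p\log(ep)}{n^2}.$$

## 4 Late-Time Angles along the Boosting Path

For least squares with $F_0=0$, the Newton direction is the residual $r_k=y-F_k$, and
$$
r_{k+1}=r_k-\eta\,\Pi_{T_k}r_k,\qquad T_k\in\operatorname*{argmax}_T\|\Pi_Tr_k\|.\tag{4}
$$
Ties may be broken arbitrarily. Let $G_K:=\log(\|r_0\|^2/\|r_K\|^2)$ be the logarithmic decrease of the loss.

The next theorem shows that the long-run angle is governed by $\varphi(r_0)$, which can be much smaller than the initial cosine $\Theta(r_0)$. It holds for the projections onto any finite family of subspaces spanning $\mathbb R^n$. In particular, it also covers Newton coordinate descent on quadratics.

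**Theorem 4.1 (Path-averaged upper bound).** *Let $0<\eta\le\frac12$, $r_0\ne0$ and $\varphi(r_0)\le\tau$. For all $K\ge1$,*
$$
G_K\ge\eta K\,\overline{\Theta_K^2}\ge\eta K\theta^2,\qquad\qquad\min(G_K,\ 2/\eta)\le64\,\eta K\tau^2+4\log(2\tau/\theta).
$$
*Moreover, there is $\eta_0>0$, depending only on the family and on $\tau$, such that for $\eta\le\eta_0$ the upper bound holds for $G_K$ itself. In that case $\limsup_K\overline{\Theta_K^2}\le64\tau^2$.*

A volume argument gives a second bound. It does not require a small learning rate, and it applies to every way of choosing trees, including greedy CART.

**Proposition 4.2 (Upper bound for every tree-growing rule).** *Let $n\ge2$, $p\le n$ and $0<\eta\le\frac12$. For Lebesgue-almost every $r_0$, every sequence of depth-$J$ trees used in the update (4) satisfies*
$$\limsup_{K\to\infty}\frac{G_K}{K}\le\frac{8\cdot2^J\log n}{n}.$$

Together with Section 3, these results determine the rate of tree boosting.

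**Theorem 4.3 (Late-time law).** *Consider (4) in the setting of Theorem 3.2, under Assumption 3.3, with $\Lambda\le Q^{1/200}$ and $0<\eta\le\frac12$. Put $\omega:=2^J\Lambda/n$. With probability at least $1-e^{-5\Lambda}-o(1)$, the following hold.*

1. *$\Theta_k^2\ge c\,\omega$ for every $k$.*
2. *If $\eta\le\eta_0(n,p,J,\rho)$, then $\limsup_K\overline{\Theta_K^2}\le C_\rho\,\omega$.*
3. *Without that restriction, $\limsup_K\overline{\Theta_K^2}\le\frac{8\log n}{\eta\Lambda}\,\omega$.*
4. *For $e^{-2/\eta}\le\varepsilon\le c_\rho$, the number of trees needed to reduce the loss to $\varepsilon$ times its initial value is between $c_\rho\log(1/\varepsilon)/(\eta\omega)$ and $C\log(1/\varepsilon)/(\eta\omega)$.*

When $p^J$ is at least a fixed power of $n$, items 1 and 3 give the late-time order at every fixed learning rate.

**Remark 4.4.** An isotropic direction has $\Theta^2$ of order $2^J\log n/n$. The lower bound comes from isolating its $2^{J-2}$ largest entries, and the upper bound is (12) below. The isotropic proxy of [20] therefore overestimates the late-time value in item 2 by a factor of order $\log n/\Lambda$.

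## 5 Applications

### 5.1 Weak-AICN without a weak learning assumption

Let $\Delta_k:=L(F_k)-\inf L$. Suppose that $L$ is semi-strongly self-concordant with constant at most $C_{\mathrm{est}}$, and that the squared Hessian norm of each Newton direction is at least $c_H\Delta_k$. For $\eta\le1$, [20, Theorem 3.13] states that weak-AICN with damping factors $\alpha_k$ satisfies
$$\Delta_{k+1}\le\big(1-c_H\eta(1-\eta/2)\alpha_k\Theta_k^2\big)\Delta_k.$$
Theorem 3.1 removes the unknown angle from this bound.

**Corollary 5.1 (Linear rate without an angle condition).** *If in addition some feature takes $n$ distinct values and $4\le2^J\le n$, then*
$$
\Delta_K\le\Delta_0\exp\Big(-c_H\,\eta\,\frac{2^J-2}{2n}\sum_{k<K}\alpha_k\Big).
$$

### 5.2 The late-time conjecture

**Corollary 5.2 (Validity of the conjecture).** *Let the design be uniform, with $p\le n$, $2^J\le\sqrt n$ and $n$ large.*

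1. *If $J\ge2$, then (3) holds for every loss with $2^J-2$ in place of $2^J$.*
2. *If $J\ge4$, $p\ge2$ and the Hessians have condition number at most a fixed $\kappa$, then (3) holds. Moreover $\mathbb P(\Theta_k^2\ge t)\ge\mathbb P(Z_J\ge t)-o(1)$, uniformly in $k$ and $t$.*
3. *If $J=1$ and $p\log(ep)\le c_\rho n$, then (3) is false for least squares under Assumption 3.3 and all sufficiently small $\eta$. Its left side is at most $C_\rho\,p\log(ep)/n^2$.*

## Limitations

Like the conjecture, our lower bounds on the angle concern optimally fitted trees. They do not cover greedy CART, binned features or a minimum leaf size. The tree behind Theorem 3.1 can, however, be found in $O(n)$ time once a feature is sorted.

We have not optimized the constants in Theorem 3.2. Its bounds can differ by a factor below $\log n$ when $J$ and $p$ are both powers of $\log n$. The threshold $\eta_0$ comes from compactness and is not explicit. For a fixed learning rate and $\Lambda=o(\log n)$, the late-time order for $J\ge2$ is determined only up to the factor $\log n/\Lambda$. All results concern the training loss.

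## Conclusion

We determined the order of the cosine angle on which convergence rates for tree boosting depend. The value $2^J/n$ is, up to $2/n$, a deterministic guarantee in every Hessian geometry. On random designs with well-conditioned Hessians it improves by the factor $\Lambda$. For least squares with noisy labels and small learning rates, boosting converges at this worst-case rate up to a constant. Whether greedy trees attain the same rate along the path remains open.

## Appendix A. Proof of the Angle in Every Hessian Geometry

We repeatedly use that a depth-$J$ tree can realize any partition of one feature into at most $2^J$ intervals.

*Proof of Theorem 3.1.* Order the points by the feature without ties, and consider the $n$ cyclic windows of $2^J-2$ consecutive points. Each point lies in $2^J-2$ windows. Hence some window carries at least a fraction $(2^J-2)/n$ of $\sum_ih_if_i^2$. Make each of its points a leaf. The other points form at most two intervals, so depth $J$ suffices. The leaf $\{i\}$ contributes $h_if_i^2$ in Definition 2.1, which proves the lower bound.

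For the upper bound take $h_i=t^{2i}$ and $f_i=t^{-i}$, so that $\sum_ih_if_i^2=n$. A leaf $B$ contributes $(\sum_{i\in B}t^i)^2/\sum_{i\in B}t^{2i}$, which tends to $1$ as $t\to\infty$. There are finitely many partitions, each with at most $2^J$ leaves. ∎

## Appendix B. Proof of the Lower Bound on Random Designs

Throughout, $n$ is large. If $p=1$, or if $J\le3$ and $p$ is below a universal constant $p_0$, then Theorem 3.1 already gives the lower bound of Theorem 3.2. Otherwise put
$$
\lambda:=\tfrac1{10}\log p\quad(J\le3),\qquad\qquad\lambda:=10^{-6}\min(\Lambda,Q^{1/200})\quad(J\ge4).
$$
For an integer $s\ge0$ with $4^s<\lambda$, let $\delta:=8^{-s-1}$ and $m:=\lceil\lambda4^{-s}\rceil\le2\lambda4^{-s}$. Then
$$
\delta^{-1}\le8\lambda^{3/2},\qquad m\le2\lambda,\qquad m/\delta\le16\lambda^{3/2},\qquad m\log(1/\delta)\le4.2\,\lambda.\tag{5}
$$

**Lemma B.1 (Every dense set contains many leaves).** *With probability $1-o(1)$, the following holds for every such $s$ and every $P\subseteq\{1,\dots,n\}$ with $|P|\ge\delta n$. Some depth-$J$ tree has at least $2^{J-4}$ leaves that each contain at least $m$ sample points, all belonging to $P$.*

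### B.1 Proof of the Lower Bound from Lemma B.1

Let $\|f\|^2=n$ and $N_s:=\#\{i:|f_i|\ge2^{s-1}\}$. Then $n\le n/4+\sum_{s\ge0}4^sN_s$, so $N_s\ge8^{-s}n/4$ for some $s\ge0$. Replacing $f$ by $-f$ if necessary, the set $P:=\{i:f_i\ge2^{s-1}\}$ has at least $8^{-s-1}n$ elements.

If $4^s<\lambda$, each leaf from Lemma B.1 contributes at least $m4^{s-1}\ge\lambda/4$ to $\|\Pi_Tf\|^2$. Thus $\|f\|_{\mathcal T}^2\ge2^{J-6}\lambda$.

If $4^s\ge\lambda$, isolate $\min(|P|,2^{J-2})$ points of $P$ by splitting on the first feature. When $|P|\ge2^{J-2}$, this gives $\|f\|_{\mathcal T}^2\ge2^{J-4}\lambda$. Otherwise it gives
$$
\|f\|_{\mathcal T}^2\ge|P|4^{s-1}\ge\max\big(n2^{-s}/32,\ 4^{s-1}\big)\ge n^{2/3}/16\ge2^J\lambda.
$$
In all cases $\Theta(f)^2\ge2^{J-6}\lambda/n$. ∎

### B.2 Proof of Lemma B.1 for Depths Two and Three

Fix $s$ and $P$. Reveal the points in the order of one feature, and divide the first $\delta n/2$ positions into at least $\delta n/(4m)$ blocks of length $m$. Given the past, each block lies in $P$ with probability at least $(\delta/2)^m\ge e^{-6\lambda}$.

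The $p$ orders are independent. By (5), for $p\ge p_0$, the probability that no block of any feature lies in $P$ is at most
$$\exp\big(-pe^{-6\lambda}\delta n/(4m)\big)\le4^{-n}.$$
A block is a leaf of a depth-two tree, so a union bound over $P$ and $s$ completes the proof. ∎

### B.3 Proof of Lemma B.1 for Depth at Least Four

For a fixed $P$, we run many trials, each of which reveals one new digit of every point. A trial searches many box shapes at once. Its failure probability is small enough that, after all trials, we can take a union bound over $P$.

We use Janson's inequality [10, Theorem 2.14] in the following form. Let $\Gamma$ be a random set whose elements are included independently. For finitely many nonempty sets $A_\alpha$ and weights $w_\alpha\ge0$,
$$
\mathbb P(\text{no }A_\alpha\subseteq\Gamma)\le\exp\left(-\frac{\big(\sum_\alpha w_\alpha\mathbb P(A_\alpha\subseteq\Gamma)\big)^2}{2\sum_{A_\alpha\cap A_\beta\ne\emptyset}w_\alpha w_\beta\,\mathbb P(A_\alpha\cup A_\beta\subseteq\Gamma)}\right).\tag{6}
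$$
The denominator runs over ordered pairs and includes $\alpha=\beta$. Integer weights follow from unit weights by repeating sets, and real weights follow by scaling and continuity.

**1. Shapes and trials:** Fix $s$. Note that $\lambda\to\infty$ uniformly, and that $\lambda\le Q^{1/200}$ and $\lambda\le10^{-6}\log n$. Let $b$ be the least power of two with $b\ge\lambda^7$, and let
$$
D:=\lfloor3000\lambda/\log Q\rfloor.
$$
Then $b\le Q$, $D\le0.003d$, $D\log b\le0.003\log n$ and $D+1\le\lambda$.

Reserve feature 1. Call $\lfloor(p-1)/2\rfloor$ of the other features *shape features*, and call the rest *trial features*. There are at least $p/4$ trial features.

If $D\ge1$, a *shape* is a choice of $D$ shape features $j$, each with an integer $1\le\ell_j\le S:=\lfloor\log n/(10D\log b)\rfloor$. In this case $p\ge300$, so the number of shapes is at least
$$\big(pS/(3D)\big)^D\ge Q^{D/2}\ge e^{750\lambda}.$$
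Keep any $M:=\lceil e^{30\lambda}\rceil$ of them. If $D=0$, use only the empty shape and put $M:=1$. In both cases
$$
M\le n^{0.01},\qquad\qquad e^{30\lambda}/M\le Q^{0.01}.\tag{7}
$$

A *trial* is a pair $(j,\ell)$, where $j$ is a trial feature and $\ell$ is an integer with $1\le\ell\le\log n/(10\log b)$. There are at least $Q/(80\log b)\ge2\sqrt Q$ trials.

We first reveal feature 1 and all shape features. We then reveal the trial features in turn, one base-$b$ digit at a time. Trial $(j,\ell)$ is the step that reveals digit $\ell+1$ of feature $j$ for all points.

**2. Columns and bricks:** Fix a trial $(j,\ell)$ and a shape. Divide feature $j$ into $b^\ell$ equal intervals, and each feature $j'$ of the shape into $b^{\ell_{j'}}$ equal intervals. This partitions the cube into at most $n^{1/5}$ boxes, called *columns*.

Let $\nu:=4m/\delta\le64\lambda^{3/2}$, and let $v$ be the power of $\frac12$ with $\nu\le nv<2\nu$. Cut each column along feature 1 into *bricks* of volume $v$. Which points lie in which bricks is known before the trial.

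For bricks $B,B'$ of any of the $M$ shapes, let
$$\psi(B,B):=\delta^{-m}(1-\delta)^{-|B|},\qquad\qquad\psi(B,B'):=\delta^{-|B\cap B'|}\quad(B\ne B'),$$
and put
$$
W:=M^{-2}\sum_{B,B':\ |B\cap B'|\ge1}|B|\,|B'|\,\psi(B,B').
$$
Call the trial *regular* if all of the following hold:

- every column contains at most twice its expected number of points;
- every brick contains at most $n^{0.1}$ points;
- $W\le nQ^{0.05}$.

Regularity does not depend on $P$ and is known before the trial.

**3. Most trials are regular:** To bound $\mathbb EW$, sum over a point $i\in B\cap B'$ and over the two shapes, and condition on $x_i$. This determines $B$ and $B'$. Each count is then one plus a binomial variable of mean at most $2\nu$, so $\mathbb E[|B|^2|B'|^2]\le C\nu^4$.

If the shapes differ, one brick is narrower than the other by a factor of at least $b$ in some feature. Their intersection then has volume at most $v/b$, and (5) gives
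$$
\mathbb E[\psi(B,B')^2]\le\delta^{-2}\exp(2\nu\delta^{-2}/b)\le C\delta^{-2}.
$$
If the shapes agree, then $B=B'$. Since $(1-\delta)^{-2}\le1+3\delta$,
$$
\mathbb E[\psi(B,B)^2]\le2\delta^{-2m}e^{6\nu\delta}=2\delta^{-2m}e^{24m}\le2e^{60\lambda}.
$$
By Cauchy–Schwarz, (5) and (7),
$$
\mathbb EW\le Cn\nu^2\big(\delta^{-1}+e^{30\lambda}/M\big)\le CnQ^{0.025}.
$$
By Chernoff bounds, the first two regularity conditions fail with probability at most $1/n$. Markov's inequality, applied first to $W$ and then to the number of irregular trials, shows that at least half the trials are regular with probability $1-O(Q^{-0.025})$. There are $O(\log Q)$ values of $s$, so this holds for all of them with probability $1-o(1)$.

**4. One regular trial:** Fix $P$ and condition on the past. *Trim* each column and brick by keeping only the first $\delta$-fraction of its side in feature $j$. As $\delta b$ is an integer, the new digit decides whether a point survives the trimming. Points survive independently, each with probability $\delta$. Let $\Gamma$ consist of the points of $P$ that survive and the points outside $P$ that do not.

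Call a brick $B$ *eligible* if it contains at least $m$ points of $P$. In that case let $A_B$ consist of its $m$ points of $P$ with smallest index, together with all its points outside $P$. Call an eligible brick *good* if $A_B\subseteq\Gamma$. A trimmed good brick contains at least $m$ points, all in $P$.

Call a column *rich* if it contains at least $2^J$ good bricks. Give each brick the mass $|B\cap P|/M$, so that the total mass is $|P|\ge\delta n$. The trial *succeeds* if the bricks in rich columns have total mass at least $\delta n/4$.

Let $\mathcal B$ be a fixed family of eligible bricks with mass at least $\delta n/4$. Apply (6) with
$$w_B:=\frac{|B\cap P|}{M\,\mathbb P(A_B\subseteq\Gamma)}.$$
The sum in the numerator of (6) is the mass of $\mathcal B$. The sum in the denominator is at most $W$, because
$$
\frac{\mathbb P(A_B\cup A_{B'}\subseteq\Gamma)}{\mathbb P(A_B\subseteq\Gamma)\,\mathbb P(A_{B'}\subseteq\Gamma)}=\prod_{i\in A_B\cap A_{B'}}\mathbb P(i\in\Gamma)^{-1}\le\psi(B,B').
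$$
Therefore
$$
\mathbb P(\mathcal B\text{ has no good brick})\le\exp\big(-\delta^2n^2/(32W)\big)\le\exp(-nQ^{-0.07}).\tag{8}
$$

Now suppose that the trial fails. Three kinds of bricks then have small mass:

- bricks in rich columns have mass less than $\delta n/4$;
- ineligible bricks have mass at most $m/v\le\delta n/4$;
- good bricks outside rich columns have mass at most $n^{1/5}2^Jn^{0.1}\le\delta n/4$.

The remaining bricks form a family $\mathcal B$ of eligible bricks with mass at least $\delta n/4$, none of which is good.

This family is determined by recording, for each column, either that it is rich or a list of its fewer than $2^J$ good bricks. There are at most $n^{0.21}$ columns, each with at most $n$ bricks. Hence there are at most $\exp(n^{0.72})$ possible families. Since $nQ^{-0.07}\ge n^{0.9}$, a union bound in (8) shows that a regular trial fails with conditional probability at most $\exp(-nQ^{-0.1})$.

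**5. All sets at once:** By successive conditioning, the probability that at least $\sqrt Q$ trials are regular and all regular trials fail is at most $\exp(-nQ^{0.4})\le4^{-n}$. Take a union bound over $P$ and $s$, and use Step 3. With probability $1-o(1)$, every pair $(s,P)$ has a regular trial that succeeds.

In that trial, for some shape, the rich columns contain at least $\delta n/4$ points. By regularity, at least a fraction $\delta/8$ of the columns of this shape are rich.

**6. Selecting columns:** The columns of this shape form a product grid with $D+1$ coordinates, each taking at least $b$ values. Start with the set of rich columns and prune it as follows. Whenever a prefix of length $0,\dots,D$ occurs in the set, but is followed by less than a fraction $\delta/(8(D+1))$ of the possible next values, delete all columns with that prefix.

Each prefix is treated at most once. The deletions at each length therefore remove less than a fraction $\delta/(8(D+1))$ of the grid, and a nonempty set remains. Put $h:=\lceil3\log_2(4D+4)\rceil$. Every prefix occurring in the remaining set has at least
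$$
\frac{\delta b}{8(D+1)}\ge\frac{\lambda^{4.5}}{64}\ge128\lambda^3\ge2^h
$$
possible next values.

**7. Building the tree:** Given $2^h-1$ disjoint intervals in one feature, build a subtree as follows. Split at the left end of the median interval, and then split the right child at its right end. The middle cell is that interval. Recurse in the two outer cells, each of which contains $2^{h-1}-1$ intervals.

Consider a walk that descends this subtree by fair coin flips. At each stage of the recursion it takes at most two steps, and it stops in an interval with probability $\frac14$. Its expected length is thus at most $8$, and it misses all the intervals with probability $(3/4)^h\le1/(4D+4)$.

Stack $D+1$ layers of such subtrees, one for each coordinate of the grid. At each prefix use $2^h-1$ of its next values, with the intervals of the trial feature trimmed. The walk then ends in a trimmed rich column with probability at least $\frac34$, and its expected length is at most $8(D+1)$.

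If $D\ge1$, then $8(D+1)\le0.05J$, so the length exceeds $J-2$ with probability at most $\frac14$. Truncate the tree at depth $J-2$. The leaves that are trimmed rich columns have depths $t\le J-2$ satisfying
$$\sum2^{-t}\ge\tfrac14.$$
If $D=0$, the same bound holds after isolating one trimmed rich column at depth $t=2$.

In each such leaf choose $2^{J-t-2}$ good bricks. They cut feature 1 into at most $2^{J-t}$ intervals, so the remaining $J-t$ levels can isolate them. The resulting tree has depth at most $J$, and at least $2^{J-2}\sum2^{-t}\ge2^{J-4}$ of its leaves are trimmed good bricks. ∎

## Appendix C. Proofs of the Upper Bounds

Let $\gamma$ denote standard Gaussian measure. We use the following facts.

- **Gaussian correlation [17]:** $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ for closed symmetric convex sets $A,A'$.
- **Anderson's inequality [2]:** $\gamma(A+z)\le\gamma(A)$ for such a set $A$ and every $z$.
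- **Concentration [12]:** $\gamma(A)\,\gamma\{\operatorname{dist}(\cdot,A)\ge t\}\le e^{-t^2/4}$. Also, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **VC bounds [18, Chapter 8]:** Consider a class of sets with VC dimension $V$, and $N$ points. The expected supremum of $|\sum_{i\in B}\xi_i|$ over the class is at most $C\sqrt{VN}$. For i.i.d. points, the same bound holds for $\big||B|-\mathbb E|B|\big|$. Boxes in $d$ given features have $V\le2d$.

### C.1 From Gaussian Measure to the Atomic Norm

**Lemma C.1.** *Let $I\subseteq\{1,\dots,n\}$ with $|I|\ge n/2$, and identify $\mathbb R^I$ with the vectors supported on $I$. Suppose that*
$$
\gamma\{u\in\mathbb R^I:\|u\|_{\mathcal T}\le R\}\ge e^{-n/200}.\tag{9}
$$
*Then under Assumption 3.3, with probability at least $1-Ce^{-cn}$,*
$$
\varphi(y)\le5(\rho+2)R/\sqrt n.\tag{10}
$$

*Proof.* By concentration, with probability $1-Ce^{-cn}$ we have $\|\xi_I\|\ge0.6\sqrt n$, and some $u$ in the set (9) satisfies $\|\xi_I-u\|\le\sqrt n/4$. Then
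$$
R\,\|\xi\|_{\mathcal A}\ge\langle\xi,u\rangle\ge\|\xi_I\|\big(\|\xi_I\|-\sqrt n/4\big)>n/5.\tag{11}
$$
By Anderson's inequality, $\|y\|_{\mathcal A}>\sigma n/(5R)$ is at least as likely as (11). Finally, $\|y\|\le(\rho+2)\sigma\sqrt n$ with probability $1-e^{-cn}$. ∎

### C.2 Proof of Proposition 3.4(1) and the Upper Bound in Theorem 3.2

By (1) and (10), it suffices to verify (9) with $R^2=C2^J\Lambda$.

Depth-$J$ trees induce at most $((n+1)p)^{2^J}\le n^{3\cdot2^J}$ partitions of the sample. Each satisfies $\mathbb E\exp(\|\Pi_T\xi\|^2/4)\le2^{2^{J-1}}$. A union bound gives
$$
\mathbb P\big(\|\xi\|_{\mathcal T}^2>16\cdot2^J\log n\big)\le(\sqrt2/n)^{2^J}.\tag{12}
$$
This settles the case $\Lambda\ge\log n$. Assume now that $\Lambda<\log n$, and note that $\Lambda\ge\max(1,d/3)$.

**1. Covering the possible leaves:** Let $v_0:=A\Lambda/n$ for a large constant $A$. A leaf $B$ is a box that constrains only some set of $d$ features. If its volume is below $v_0$, first move its faces outwards until the volume equals $v_0$. Then round each side, of length $w$ say, outwards to the dyadic grid whose mesh lies in $(w/(8d),w/(4d)]$.

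Rounding multiplies the volume by at most $(1+1/(2d))^d<2$. We obtain a box $U\supseteq B$, recorded together with its $d$ features, such that
$$v_0\le\operatorname{vol}U\le2\max(\operatorname{vol}B,v_0).$$
Let $\mathcal U$ be the deterministic family of all boxes obtained in this way. We claim that
$$
\#\mathcal U\le ne^{C_1\Lambda},\tag{13}
$$
where $C_1$ does not depend on $A$.

A point of the cube lies in at most $\big(p(10d)^2\log_2(8dn)\big)^d\le Q^{4d}$ members of $\mathcal U$. Integrating over the cube gives $\#\mathcal U\le Q^{4d}/v_0$. This proves (13) for $J\ge4$ and $p\ge2$.

If $J\le3$ or $p=1$, a leaf either has at most three one-sided constraints, or has one two-sided constraint and at most one other, one-sided, constraint. There are $O(1)$ rounded one-sided intervals at each dyadic scale, and $O(1/w)$ rounded two-sided intervals of length at least $w$. All volumes are at least $1/n$, so
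$$\#\mathcal U\le Cp^3\Big(\log^3n+\sum_{i\ge0}n2^{-i}\Big)\le Cp^3n.$$
This proves (13) in the remaining cases.

**2. Discarding atypical boxes:** Put $n_U:=n\operatorname{vol}U\ge A\Lambda$. Call $U$ *typical* if $\big||B|-n\operatorname{vol}B\big|\le n_U/4$ for every box $B\subseteq U$ in the same $d$ features.

By a Chernoff bound, $|U|$ is within $n_U/10$ of $n_U$ except with probability $2e^{-cn_U}$. Given such a value of $|U|$, the points in $U$ are independent and uniform. By the VC bound, the largest deviation of $|B|$ from its conditional mean has expectation at most $C\sqrt{dn_U}\le n_U/20$ when $A$ is large. The bounded differences inequality then gives
$$\mathbb P(U\text{ is atypical})\le Ce^{-cn_U}.$$

By Cauchy–Schwarz and (13), the expected number of points lying in atypical boxes is at most $Cne^{(C_1-cA)\Lambda}$. Let $I$ be the set of all other points. For $A$ large, Markov's inequality gives $|I|\ge n/2$ with probability at least $1-e^{-5\Lambda}$. Fix such a design.

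**3. Gaussian constraints:** For a large constant $A'$, impose on $u\in\mathbb R^I$ the symmetric convex constraints
$$
|u_i|\le4\quad(i\in I),\qquad\qquad\max_{B\subseteq U}\Big|\sum_{i\in B}u_i\Big|\le\sqrt{A'\Lambda n_U}\quad(U\text{ typical}).
$$
The maximum is again over boxes in the features of $U$.

Each constraint of the first kind fails with probability below $10^{-4}$. In a constraint of the second kind, the maximum is $\sqrt{2n_U}$-Lipschitz and has mean at most $C\sqrt{dn_U}$. It therefore fails with probability at most $e^{-cA'\Lambda}$. By Gaussian correlation and (13), all constraints hold together with probability at least $e^{-n/200}$ once $A'$ is large.

**4. Bounding each leaf:** Let $u$ satisfy the constraints, and let $B$ be a leaf with covering box $U$. There are three cases for its contribution $(\sum_{i\in B}u_i)^2/|B|$.

- If $U$ is atypical, then $u$ vanishes on $B$.
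- If $U$ is typical and $\operatorname{vol}B\ge v_0$, then $|B|\ge n_U/4$, so the contribution is at most $4A'\Lambda$.
- If $U$ is typical and $\operatorname{vol}B<v_0$, then $|B|\le\frac52A\Lambda$, so the contribution is at most $16|B|\le40A\Lambda$.

Summing over at most $2^J$ leaves gives $\|u\|_{\mathcal T}^2\le C2^J\Lambda$. ∎

### C.3 Proof of Proposition 3.4(2)

Every $f$ has an entry with $f_i^2\ge\|f\|^2/n$. In the order of the first feature, one of the two prefix sums adjacent to $i$ has absolute value at least $|f_i|/2$. That prefix is a leaf of a stump, so $\theta^2\ge1/(4n^2)$.

For the upper bound let $t_0:=\lfloor n/(4p)\rfloor\ge n/(8p)$. Let $I$ exclude the $t_0$ smallest and the $t_0$ largest points of every feature, so that $|I|\ge n/2$. For each feature, read in either direction, consider the blocks of ranks $(2^it_0,2^{i+1}t_0]$ for $i\ge0$. At most $Cp\log(ep)$ of these blocks are nonempty.

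For a parameter $g\le1$, require all initial partial sums of $u$ within block $i$ to be at most $\sqrt{g2^it_0}$ in absolute value. These sums are values of a Brownian motion $\beta$ at times up to $2^it_0$. By scaling and the classical small-ball estimate, each requirement has probability at least
$$\mathbb P\Big(\sup_{[0,1]}|\beta|\le\sqrt g\Big)\ge e^{-C/g}.$$
Take $g:=C'p\log(ep)/n$ with $C'$ large. The assumption on $p$ gives $g\le1$. By Gaussian correlation, all requirements hold with probability at least $e^{-n/200}$.

On this event, a prefix or suffix of $t$ points has absolute sum at most $\sum_{2^it_0<t}\sqrt{g2^it_0}\le4\sqrt{gt}$. Hence (9) holds with $R^2=32g$, and Lemma C.1 applies. ∎

## Appendix D. Proofs for the Boosting Path

### D.1 Proof of Theorem 4.1

Write $\varphi_k:=\varphi(r_k)$. Orthogonality, the triangle inequality and (1) give
$$
\|r_{k+1}\|^2=\big(1-\eta(2-\eta)\Theta_k^2\big)\|r_k\|^2,\qquad\|r_{k+1}\|_{\mathcal A}\ge(1-\eta\Theta_k\varphi_k)\|r_k\|_{\mathcal A}.\tag{14}
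$$
The first identity shows that $r_k\ne0$ and $G_K\ge\eta\sum_{k<K}\Theta_k^2$. This proves the lower bounds.

**1. A bound on $\varphi_k$ limits the rate:** Suppose that $\varphi_k\le2\tau$ for all $k<K$. We use $\varphi_K\ge\theta$, the inequality $-\log(1-x)\le2x$ for $0\le x\le\frac12$, and Cauchy–Schwarz:
$$
\frac{G_K}2-\log\frac{2\tau}\theta\ \le\ \log\frac{\|r_0\|_{\mathcal A}}{\|r_K\|_{\mathcal A}}\ \le\ 4\tau\eta\sum_{k<K}\Theta_k\ \le\ 4\tau\sqrt{\eta KG_K}\ \le\ \frac{G_K}4+16\eta K\tau^2.
$$
Rearranging gives
$$
G_K\le64\,\eta K\tau^2+4\log(2\tau/\theta).\tag{15}
$$

**2. Fixed learning rate:** By $\varphi_k\le\Theta_k$ and Bernoulli's inequality,
$$
1-\eta\Theta_k\varphi_k\ge1-\eta\Theta_k^2\ge\big(1-\eta(2-\eta)\Theta_k^2\big)^{1/(2-\eta)}.
$$
Inserting this into (14) and multiplying over the steps yields
$$\varphi_k\le\varphi_0\exp\Big(\frac{\eta G_k}{4-2\eta}\Big).$$
Thus $\varphi_k\le e^{2/3}\tau<2\tau$ whenever $G_k\le2/\eta$. So (15) holds up to and including the first $K$ with $G_K>2/\eta$. Its right side increases with $K$, which proves the bound on $\min(G_K,2/\eta)$ for all $K$.

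**3. Equality $\varphi=\Theta$ occurs at finitely many levels:** Let $Z$ be the set of unit vectors $r$ with $\varphi(r)=\Theta(r)$. For $r,r'\in Z$, duality gives
$$
\Theta(r')\ge\frac{\langle r,r'\rangle}{\|r\|_{\mathcal A}}=\Theta(r)\Big(1-\tfrac12\|r-r'\|^2\Big).
$$
By symmetry, $|\Theta(r)-\Theta(r')|\le\frac12\|r-r'\|^2$. Hence $\Theta$ has derivative zero along every differentiable path in $Z$.

Both norms are defined by finitely many polynomial conditions and quantifiers, so $Z$ is semialgebraic. It therefore has finitely many connected components. Any two points of a component are joined by a continuous path in $Z$ that is differentiable at all but finitely many times [3, Chapter 2]. It follows that $\Theta(Z)$ is finite.

**4. Small learning rate:** Choose $\tau\le a<a'\le2\tau$ with $[a,a']\cap\Theta(Z)=\emptyset$. On the compact set of unit vectors with $\varphi\in[a,a']$ we have $\varphi<\Theta$. Hence $\varphi\le(1-\zeta)\Theta$ on this set for some $\zeta>0$. Put $\eta_0:=\min(2\zeta,\,1-a/a')$ and let $\eta\le\eta_0$.

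If $\varphi_k\in[a,a']$, then
$$
1-\eta\Theta_k\varphi_k\ge1-\eta(1-\eta/2)\Theta_k^2\ge\big(1-\eta(2-\eta)\Theta_k^2\big)^{1/2},
$$
so (14) gives $\varphi_{k+1}\le\varphi_k$. If $\varphi_k<a$, then (14) gives $\varphi_{k+1}\le\varphi_k/(1-\eta)\le a'$. By induction $\varphi_k\le2\tau$ for all $k$, and (15) holds for all $K$. Dividing by $\eta K$ bounds $\limsup_K\overline{\Theta_K^2}$. ∎

### D.2 Proof of Proposition 4.2

There are $N\le n^{3\cdot2^J}$ distinct projections $\Pi_T$, and each satisfies $\det(I-\eta\Pi_T)\ge2^{-2^J}$. Let $a>(\log N+2^J\log2)/n$.

Consider the vectors $r_0$ for which some sequence of $K$ trees gives $\|r_K\|\le e^{-aK}$. They lie in a union of $N^K$ ellipsoids. The total volume of these ellipsoids is at most $(N2^{2^J}e^{-an})^K$ times that of the unit ball, which is summable in $K$.

By the Borel–Cantelli lemma, almost every $r_0$ satisfies $\|r_K\|>e^{-aK}$ for all large $K$ and all sequences of trees. Hence $\limsup_KG_K/K\le2a$. Letting $a$ decrease to its lower limit along a sequence completes the proof. ∎

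### D.3 Proof of Theorem 4.3

With the stated probability, Theorem 3.2 and Proposition 3.4 give $\theta^2\ge c\,\omega$ and $\varphi(y)^2\le\tau^2:=C_\rho\omega$. Item 1 is immediate.

Item 2 follows from Theorem 4.1. The family of tree subspaces depends only on the $p$ orderings of the sample. There are finitely many such orderings, so $\eta_0$ can be chosen independently of the design.

Item 3 follows from Proposition 4.2, since $y$ has a density given the design and $\eta K\overline{\Theta_K^2}\le G_K$.

For item 4, Theorem 4.1 gives
$$G_K\ge c\,\eta\omega K,\qquad\qquad\min(G_K,2/\eta)\le C_\rho\eta\omega K+C_\rho.$$
Apply both to the first $K$ with $G_K\ge\log(1/\varepsilon)$, using $K-1$ in the first inequality. For $\varepsilon\le c_\rho$, the additive constant is at most $\frac12\log(1/\varepsilon)$. ∎

### D.4 Proof of Corollary 5.2

A uniform design almost surely has no ties, so item 1 follows from Theorem 3.1.

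For item 2, Theorem 3.2 and (2) show that, with probability $1-o(1)$, every $\Theta_k^2$ is at least
$$t_n:=\frac{c\,2^J\log\log n}{\kappa n}.$$
This gives (3) for large $n$, and it gives the comparison of tails for $t\le t_n$. For $t>t_n$, Markov's inequality gives $\mathbb P(Z_J\ge t)\le2^J/(nt_n)=o(1)$.

For item 3, apply Proposition 3.4(2) and Theorem 4.1, with $\eta_0$ chosen uniformly over the orderings. For $\eta\le\eta_0$, the reverse Fatou lemma gives
$$
\limsup_K\mathbb E\big[\overline{\Theta_K^2}\big]\le C_\rho\frac{p\log(ep)}{n^2}+Ce^{-cn}.
$$
For large $n$ the first term absorbs the second. The result is smaller than $2/n$ when $p\log(ep)\le c_\rho n$. ∎
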